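\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\DQ}{\mathrm{DQ}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\id}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Normal approximation for the empirical diversification quotient\\ with any number of assets}
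\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diversification quotient (DQ) is the ratio $\beta/\alpha$ of two probability levels, attained after and before pooling. \citet{HLZ25} proved that its empirical estimators based on Value at Risk (VaR) and Expected Shortfall (ES) are asymptotically normal for a fixed portfolio and a fixed level. This paper gives finite-sample Berry--Esseen bounds whose constants depend neither on the number of assets nor on the level. For $N$ independent observations from a regular, well-conditioned portfolio with $\beta\le\alpha$, the error is at most of order $(N\beta)^{-1/2}$, and asymptotic normality holds if and only if $N\beta\to\infty$. For VaR a matching lower bound shows that this order is exact. The main tool is a dimension-free Berry--Esseen theorem for sums of marginal order statistics under an arbitrary copula. For dependent data, we prove asymptotic normality with an unrestricted number of assets and weaker mixing conditions. The assumptions of the finite-sample bounds are verified for normal and Student portfolios.
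\end{abstract}

\section{Introduction}

Pooling assets is the most basic way to reduce risk, and a diversification index puts a number on the reduction. The diversification ratio of \citet{T07} compares capital requirements at a common probability level. The diversification quotient (DQ) of \citet{HLW25} compares the levels themselves. If the stand-alone requirements at level $\alpha$ add up to the pooled requirement at level $\beta$, then DQ equals $\beta/\alpha$. Its two main versions, studied in \citet{HLW23}, use Value at Risk (VaR) and Expected Shortfall (ES).

The work closest to ours is \citet{HLZ25}, whose Theorems 2--5 establish asymptotic normality of the empirical DQ for independent and for strongly mixing data. In these theorems the number $n$ of assets, the level $\alpha$ and the distribution stay fixed while the sample size $N$ grows. In applications $n$ may exceed $N$, and few observations lie in the tail. The estimator accumulates the errors of $n$ marginal estimates, and a limit theorem with fixed $n$ does not say how large $N$ must then be.

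The study of empirical quantiles goes back to \citet{B66}, \citet{K67} and \citet{G71}, and \citet{BR88} obtained the joint limit of finitely many marginal quantiles. For a single quantile, a Berry--Esseen bound of order $N^{-1/2}$ is due to \citet{R74}, and to \citet{LS09} under mixing. These proofs turn the quantile into one count, which is not possible for a sum of quantiles. For regression quantiles in fixed dimension, \citet{P12} reached this order up to logarithms. General bounds for nonlinear statistics (\citealp{CS07}; \citealp{CYZ26}) involve the size of the remainder after linearization, which for a standardized quantile is of exact order $N^{-1/4}$. For a single empirical ES, see \citet{ZH16} for limit laws under weak conditions and \citet{BE24} for finite-sample accuracy. We know of no earlier rate of normal approximation for DQ, and of no limit theorem for it with growing $n$ or vanishing $\alpha$.

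We first prove Berry--Esseen bounds for both estimators (Theorems \ref{thm:VaR} and \ref{thm:ES}). They involve a regularity constant, a condition number $\Gamma$, and the effective sample size $N\min(\alpha,\beta)$, but not $n$. Together with lower bounds, they give a necessary and sufficient condition for asymptotic normality (Corollary \ref{cor:iff}) and the exact rate for VaR. The VaR result rests on a new bound for sums of marginal order statistics (Theorem \ref{thm:core}), which holds in every dimension and for every copula. Its proof adds observations to the sample and uses exchangeability in place of the Bahadur representation.

We then turn to dependent data, again with unrestricted $n$ (Theorem \ref{thm:mix}). For a fixed portfolio, this result contains the nondegenerate cases of Theorems 2--5 of \citet{HLZ25}. For VaR it replaces their mixing rate $m^{-5-\epsilon}$ by summability, and for ES it needs no density.

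Section \ref{sec:def} fixes the notation. Sections \ref{sec:iid} and \ref{sec:dep} treat independent and dependent data. Section \ref{sec:ell} verifies the assumptions in elliptical models, and Section \ref{sec:con} concludes. Appendix \ref{app:core} presents the theorem on order statistics, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Definitions and preliminary results}\label{sec:def}

Let $\bX=(X_1,\dots,X_n)$ be a vector of losses and $X_0=S=\sum_{i=1}^nX_i$. The index $i$ runs over $1,\dots,n$ and the index $j$ over $0,\dots,n$, unless stated otherwise. We write $\|\cdot\|_s$ for the $L^s$ norm and $\Phi$ for the standard normal distribution function. For $u\in(0,1)$,
\[
\VaR_u(X)=\inf\{x:\p(X>x)\le u\},\qquad \ES_u(X)=\frac1u\int_0^u\VaR_v(X)\,dv .
\]

\begin{definition}[\citealp{HLW25}]
For $\rho\in\{\VaR,\ES\}$ and $\alpha\in(0,1)$, set $\DQ^\rho_\alpha(\bX)=\beta/\alpha$, where
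\[
\beta=\inf\Big\{b\in(0,1):\rho_b(S)\le\sum_i\rho_\alpha(X_i)\Big\},\qquad \inf\varnothing=1 .
\]
\end{definition}

A hat denotes a quantity computed from the empirical distribution of observations $\bX^{(1)},\dots,\bX^{(N)}$. Thus $\widehat{\DQ}{}^\rho_\alpha=\widehat\beta/\alpha$ is the estimator of \citet{HLZ25}. Since $b\mapsto\widehat\rho_b(S)$ is decreasing and right-continuous,
\begin{equation}\label{eq:inv}
\{\widehat\beta\le b\}=\{D_b\le0\},\qquad D_b:=\widehat\rho_b(S)-\sum_i\widehat\rho_\alpha(X_i),\qquad b\in(0,1).
\end{equation}

We assume $0<\beta<1$ throughout and put
\[
q_j(u)=\VaR_u(X_j),\quad p_0=\beta,\quad p_i=\alpha,\quad p_*=\min(\alpha,\beta),\quad t_j=q_j(p_j).
\]
Each coordinate has a tail scale $\ell_j>0$ and a score $\psi_j$, and $\lambda$ measures the slope of $b\mapsto\rho_b(S)$ at $\beta$. They are defined as follows.
\begin{itemize}
\item[(VaR)] We assume that $q_j'(p_j)$ exists and is negative, and set
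\[
\ell_j=-p_jq_j'(p_j),\qquad \psi_j=\frac{\ell_j}{p_j}\id_{\{X_j>t_j\}},\qquad \lambda=\frac{\ell_0}{\beta}.
\]
\item[(ES)] We fix $\eta>0$ and numbers $\ell_j$ such that $\E[(X_j-t_j)_+^{2+\eta}]\le p_j\ell_j^{2+\eta}$, and set
\[
\psi_j=\frac{(X_j-t_j)_+}{p_j},\qquad \lambda=\frac{\ES_\beta(S)-t_0}{\beta}.
\]
\end{itemize}
In both cases $\rho_\beta(S)=\sum_i\rho_\alpha(X_i)$ by continuity. For ES, subadditivity gives $\beta\le\alpha$. Also $\lambda>0$, since otherwise $\ES_b(S)$ would be constant on $(0,\beta]$, contradicting the definition of $\beta$. Finally, let
\[
\psi=\frac1\lambda\Big(\psi_0-\sum_i\psi_i\Big),\qquad \tau^2=\var(\psi),\qquad
B=\frac1\lambda\sum_j\frac{\ell_j}{\sqrt{p_j}},\qquad \Gamma=\frac{B}{\min(\tau,\sqrt\beta)} .
\]
The number $\sigma^2=\tau^2/\alpha^2$ is the asymptotic variance found in Theorems 2 and 3 of \citet{HLZ25}. H\"older's inequality gives $\|\psi_j\|_2\le\ell_j/\sqrt{p_j}$ and $\lambda\beta\le\ell_0$, so that
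\begin{equation}\label{eq:B}
\max(\tau,\sqrt\beta)\le B\le\Gamma\min(\tau,\sqrt\beta).
\end{equation}
We call $\Gamma$ the condition number. It is large when the scores almost cancel, as for a nearly comonotonic portfolio, or when the marginal scales dominate the pooled one. It is invariant under shifts and under a common rescaling of the losses.

\section{Normal approximation on i.i.d.\ data}\label{sec:iid}

In this section the observations are i.i.d.\ and $\tau>0$. We bound the Kolmogorov distance
\[
\K_N=\sup_x\Big|\p\Big(\sqrt N\,\big(\widehat{\DQ}{}^\rho_\alpha-\DQ^\rho_\alpha(\bX)\big)\le\sigma x\Big)-\Phi(x)\Big| .
\]
Fix $\Lambda\ge2$ and let $J_j=[p_j-p_j/\Lambda,\,p_j+p_j/\Lambda]$.

\begin{assumption}\label{ass:loc}
We have $\alpha,\beta\le1-1/\Lambda$, and for all $j$ and all $u,v\in J_j$,
\[
|q_j'(u)-q_j'(v)|\le\frac{\Lambda\ell_j}{p_j^2}|u-v|\quad\text{(VaR)},\qquad
|q_j(u)-q_j(v)|\le\frac{\Lambda\ell_j}{p_j}|u-v|\quad\text{(ES)}.
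\]
\end{assumption}

For a fixed portfolio, the VaR condition holds for large $\Lambda$ if each $X_j$ has a positive Lipschitz density near $t_j$. The ES condition allows atoms.

\begin{assumption}\label{ass:tail}
For all $j$ and $u\in(0,1)$,
\[
|q_j(u)-t_j|\le\ell_j\,w_j(u)^\Lambda,\qquad\text{where}\quad w_j(u)=\frac{p_j}{u}+\frac{u}{p_j(1-u)}\ge2 .
\]
\end{assumption}

For a fixed portfolio, this holds for large $\Lambda$ as soon as the losses have a finite moment of some positive order. Both assumptions concern only the one-dimensional laws of $X_0,\dots,X_n$. In the next two theorems, $c$ and $C$ are positive constants that depend only on $\Lambda$.

\begin{theorem}[Berry--Esseen bound for $\DQ^{\VaR}_\alpha$]\label{thm:VaR}
Let $\rho=\VaR$. Under Assumptions \ref{ass:loc} and \ref{ass:tail}, for all $N$, $n$ and $\alpha$,
\[
\frac1{12}\min\Big(1,\frac1{\Gamma\sqrt{N\beta}}\Big)\le\K_N\le\frac{C\,\Gamma^3}{\sqrt{Np_*}} .
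\]
Without Assumption \ref{ass:tail}, the same holds with $Cne^{-cNp_*}$ added to the upper bound.
\end{theorem}

In particular, $\K_N$ has exact order $N^{-1/2}$ for every fixed portfolio satisfying Assumption \ref{ass:loc}, with no moment condition.

\begin{theorem}[Berry--Esseen bound for $\DQ^{\ES}_\alpha$]\label{thm:ES}
Let $\rho=\ES$ and $\eta\in(0,1]$. Under Assumptions \ref{ass:loc} and \ref{ass:tail}, for all $N$, $n$ and $\alpha$,
\[
\Phi\big(-\Gamma\sqrt{N\beta}\big)\le\K_N\le\frac{C\,\Gamma^{2+\eta}}{(N\beta)^{\eta/2}} .
\]
Without Assumption \ref{ass:tail}, the same holds with $Cne^{-cN\beta}$ added to the upper bound.
\end{theorem}

The two pairs of bounds immediately give the following criterion.

\begin{corollary}\label{cor:iff}
Let $n$, $\alpha$ and the law of $\bX$ depend on $N$ in any way. Suppose that Assumptions \ref{ass:loc} and \ref{ass:tail} hold with fixed $\Lambda$ (and fixed $\eta\le1$ for ES), and that $\Gamma$ and $\DQ^\rho_\alpha(\bX)$ stay bounded. Then $\K_N\to0$ if and only if $N\alpha\,\DQ^\rho_\alpha(\bX)\to\infty$.
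\end{corollary}

\begin{remark}
The relevant sample size is the expected number $N\beta$ of observations in the pooled tail. It can be much smaller than $N\alpha$, so a better diversified portfolio needs more data. No eigenvalue condition is imposed on the covariance matrix of $(\psi_0,\dots,\psi_n)$, which may be singular.
\end{remark}

\section{DQ estimators on dependent data}\label{sec:dep}

Now let $(\bX^{(k)})_{k\ge1}$ be strictly stationary. Its law and its dimension $n$ may depend on $N$. Its strong mixing coefficient at lag $m$ is the supremum of $|\p(E\cap E')-\p(E)\p(E')|$ over all $k$, all $E\in\sigma(\bX^{(l)}:l\le k)$ and all $E'\in\sigma(\bX^{(l)}:l\ge k+m)$. Write $\psi^{(k)}$ for $\psi$ evaluated at $\bX^{(k)}$, and let
\[
\tau_\infty^2=\var(\psi^{(1)})+2\sum_{k\ge2}\cov(\psi^{(1)},\psi^{(k)}).
\]

\begin{assumption}\label{ass:mix}
There are constants $\Lambda\ge2$ and $\eta>0$, a decreasing sequence $a(m)$, and a bounded increasing function $\omega$ with $\omega(0)=\omega(0+)=0$, none depending on $N$, with the following properties.
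\begin{enumerate}
\item[(a)] The mixing coefficients are at most $a(m)$. Moreover, $\alpha,\beta\in[1/\Lambda,1-1/\Lambda]$, $B\le\Lambda$ and $\tau_\infty\ge1/\Lambda$.
\item[(b)] For VaR, $\sum_ma(m)<\infty$ and
\[
|q_j(u)-t_j-q_j'(p_j)(u-p_j)|\le\ell_j|u-p_j|\,\omega(|u-p_j|),\qquad u\in J_j .
\]
For ES, $\sum_ma(m)^{\eta/(2+\eta)}<\infty$ and $|q_j(u)-t_j|\le\ell_j\,\omega(|u-p_j|)$ for $u\in J_j$.
\item[(c)] Either $n$ is bounded, or $\|X_j-t_j\|_{2+\eta}\le\Lambda\ell_j$ for all $j$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Asymptotic normality for mixing sequences]\label{thm:mix}
Under Assumption \ref{ass:mix}, for $\rho=\VaR$ and $\rho=\ES$,
\[
\frac{\alpha\sqrt N}{\tau_\infty}\big(\widehat{\DQ}{}^\rho_\alpha-\DQ^\rho_\alpha(\bX)\big)\xrightarrow{\ d\ }\mathrm N(0,1).
\]
\end{theorem}

For a fixed law, the conditions on $q_j$ reduce to differentiability at $p_j$ for VaR and to continuity at $p_j$ for ES. The mixing condition for ES holds when $a(m)=O(m^{-5})$ and $\eta>1/2$. Hence Theorem \ref{thm:mix} implies Theorems 2--5 of \citet{HLZ25}, apart from two degenerate cases: zero asymptotic variance and, for VaR, zero density of $S$ at $\sum_it_i$.

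\section{Elliptical portfolios}\label{sec:ell}

We check that $\Lambda$ and $\Gamma$ stay bounded in the two families used in the simulations of \citet{HLZ25}. Let $\bX$ be multivariate normal ($\nu=\infty$) or Student with $\nu$ degrees of freedom, with any location and with dispersion matrix $\Sigma$. Each $X_j$ is distributed as a shift of $\sigma_jY$, where $Y$ is standard normal or standard Student. Assume that all $\sigma_j>0$. Let $k_\Sigma=\sum_i\sigma_i/\sigma_0$ and $y_u=\VaR_u(Y)$. Then $\beta$ solves $\rho_\beta(Y)=k_\Sigma\,\rho_\alpha(Y)$; see \citet{HLW23}.

\begin{proposition}\label{prop:ell}
Fix $\nu$ and $k_0>1$. There are $c,C,\alpha_0>0$, depending only on $\nu$ and $k_0$, such that the following hold for all $N$, all $n$ and all $\Sigma$ with $k_\Sigma\ge k_0$.
\begin{enumerate}
\item[(i)] If $\rho=\VaR$ and $\alpha\le\p(Y>1)$, then $c\min(1,(N\beta)^{-1/2})\le\K_N\le C(N\beta)^{-1/2}$.
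\item[(ii)] If $\rho=\ES$, $\nu>3$ and $\alpha\le\alpha_0$, then $\Phi(-C\sqrt{N\beta})\le\K_N\le C(N\beta)^{-1/2}$.
\end{enumerate}
\end{proposition}

Consider VaR at a fixed level $\alpha\le\p(Y>1)$, with $n\ge2$ assets of equal scale and common correlation $r$. If $0<r<1$, then $2/(1+r)\le k_\Sigma^2\le1/r$, so $\K_N$ has exact order $N^{-1/2}$ uniformly in $n$. For independent normal assets, however, $\beta=\Phi(-\sqrt n\,y_\alpha)$. The approximation is then valid exactly when $N\Phi(-\sqrt n\,y_\alpha)\to\infty$, which forces $n\le2y_\alpha^{-2}\log N$ for large $N$.

\section{Conclusion}\label{sec:con}

For regular, well-conditioned portfolios with bounded DQ, the accuracy of the normal approximation is governed by $N\alpha\,\DQ^\rho_\alpha(\bX)$, whatever the number of assets. For VaR we have found the exact rate.

Several questions remain open. For ES, our lower bound identifies when the approximation is valid but does not match the upper rate. For dependent data we have no rate, and the levels must stay away from zero. Finally, our statistics are standardized by the true variance, and the effect of estimating it remains to be quantified.

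\appendix

\section{A normal approximation for marginal order statistics}\label{app:core}

Let $\bU^{(1)},\bU^{(2)},\dots$ be i.i.d.\ copies of a vector $(U_1,\dots,U_d)$ with uniform margins on $(0,1)$ and an arbitrary copula. In this appendix $i$ and $j$ run over $1,\dots,d$. Write $U_{j,r:M}$ for the $r$th smallest of $U_j^{(1)},\dots,U_j^{(M)}$. It has a beta law, and we use the standard bound
\begin{equation}\label{eq:beta}
\|U_{j,r:M}-r/(M+1)\|_4\le C\sqrt r/M .
\end{equation}

\begin{theorem}\label{thm:core}
Let $r_j\in\{1,\dots,N\}$, $\pi_j=r_j/(N+1)$ and $\Lambda\ge1$. Let $h_j\in C^1[0,1]$ and $a_j=h_j'(\pi_j)$ satisfy
\[
|h_j'(u)|\le\Lambda|a_j|,\qquad |h_j'(u)-a_j|\le\Lambda|a_j|\,|u-\pi_j|/\pi_j,\qquad u\in[0,1].
\]
Put $A_h=\sum_j|a_j|$, $B_h=\sum_j|a_j|\sqrt{\pi_j}$ and $\tau_h^2=\var(\sum_ja_j\id_{\{U_j\le\pi_j\}})$, and assume $\tau_h>0$. Then, with $C$ depending only on $\Lambda$,
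\[
\sup_x\Big|\p\Big(\frac{\sqrt N}{\tau_h}\sum_j\big(h_j(U_{j,r_j:N})-h_j(\pi_j)\big)\le x\Big)-\Phi(x)\Big|\le\frac{C A_hB_h^2}{\tau_h^3\sqrt N}.
\]
\end{theorem}

The proof uses Stein's method. The construction is in the spirit of size-bias couplings \citep{GR96} and Stein couplings \citep{CR10}, and the self-bounding inequality at the end follows an idea of \citet{B84}. The difficulty is that one observation changes the statistic by spacings, which do not concentrate and are not independent of the statistic. Lemma \ref{lem:dec} deals with this dependence without a logarithmic loss.

Rescale so that $\tau_h=1$, and write $A=A_h$ and $B=B_h$ in this appendix. Then $A\ge B\ge1$. Put $\delta=\Lambda A/\sqrt N$. We may assume $B^2\delta\le1$. For $0\le l\le k$, define
\begin{gather*}
W_k=\sqrt N\sum_j\big(h_j(U_{j,r_j:N+k})-h_j(\pi_j)\big),\\
Y_j^{k,l}=N\big(U_{j,r_j+l:N+k}-U_{j,r_j:N+k}\big),\qquad Y^{k,l}=\sum_j\frac{|a_j|}AY_j^{k,l}.
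\end{gather*}
Deleting $l$ observations moves an order statistic up by at most $l$ places, so
\begin{equation}\label{eq:move}
|W_{k-l}-W_k|\le\delta\,Y^{k,l}.
\end{equation}
For $l\ge1$, the variable $Y_j^{k,l}/N$ has the $\mathrm{Beta}(l,N+k+1-l)$ law. Hence $\|Y_j^{k,l}\|_4\le Cl$ and $\|Y^{k,l}\|_4\le Cl$.

Let $\G_k$ be the $\sigma$-field generated by the unordered collection of the first $N+k$ vectors. The variables $W_k$ and $Y_j^{k,l}$ are $\G_k$-measurable. Given $\G_k$, the labels of the vectors are uniformly permuted. Therefore, for each single $j$, the ranks of $U_j^{(1)},\dots,U_j^{(N+k)}$ are independent of $\G_k$.

For $1\le l\le k$ and $s\ge1$, let $E=E_j^{k,l,s}$ be the event that $U_j^{(N+k+1)},\dots,U_j^{(N+k+s)}$ all lie between $U_{j,r_j:N+k}$ and $U_{j,r_j+l:N+k}$. This event is determined by the ranks in coordinate $j$ of the first $N+k+s$ vectors. Consequently,
\begin{equation}\label{eq:E}
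\begin{gathered}
E\text{ is independent of }\G_{k+s},\\
\p(E\mid\bU^{(1)},\dots,\bU^{(N+k)})=(Y_j^{k,l}/N)^s,\qquad
\p(E)=\prod_{v=0}^{s-1}\frac{l+v}{N+k+1+v}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:dec}
Let $\eps\ge64\delta$, $x\in\mathbb R$ and $\phi(w)=e^{-|w-x|/\eps}$. For $0\le l\le k$,
\[
m(k,l):=\max_j\E\big[\phi(W_k)e^{Y_j^{k,l}/64}\big]\le8^k2^l\,\E\phi(W_0).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E[\phi(W_k)e^{Y^{k,l}/64}]\le m(k,l)$. By \eqref{eq:move},
\begin{equation}\label{eq:ratio}
e^{-Y^{k,l}/64}\le\phi(W_{k-l})/\phi(W_k)\le e^{Y^{k,l}/64}.
\end{equation}
Let $\mu=\sup_{0\le l\le k}8^{-k}2^{-l}m(k,l)$. It is finite because $Y_j^{k,l}\le N$. For $l,s\ge1$, \eqref{eq:E} and \eqref{eq:ratio} give
\begin{align*}
\E\big[\phi(W_k)(Y_j^{k,l})^s\big]&=N^s\,\E[\phi(W_k)\id_E]
\le N^s\,\E\big[\phi(W_{k+s})e^{Y^{k+s,s}/64}\id_E\big]\\
&\le N^s\,\p(E)\,m(k+s,s)\le s!\binom{l+s-1}{s}\,\mu\,8^k16^s .
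\end{align*}
Summing the exponential series, we obtain
\[
m(k,l)\le m(k,0)+\mu8^k\sum_{s\ge1}\binom{l+s-1}{s}4^{-s}
=m(k,0)+\mu8^k\big((4/3)^l-1\big)\le m(k,0)+\tfrac14\mu8^k2^l .
\]
For $k\ge1$, the Cauchy--Schwarz inequality and \eqref{eq:ratio} give
\[
m(k,0)^2\le\E\big[\phi(W_k)e^{-Y^{k,1}/64}\big]\,\E\big[\phi(W_k)e^{Y^{k,1}/64}\big]
\le m(k-1,0)\,m(k,1)\le\tfrac14\mu^28^{2k}.
\]
Thus $8^{-k}2^{-l}m(k,l)\le3\mu/4$ whenever $k\ge1$. It follows that $\mu=m(0,0)=\E\phi(W_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Let $\K$ be the distance to be bounded and let $L=\sqrt N\sum_ja_j(U_{j,r_j:N}-\pi_j)$. Taylor's formula and \eqref{eq:beta} give
\begin{equation}\label{eq:WL}
\|W_0-L\|_2\le C\delta .
\end{equation}

\emph{Step 1: an exact identity.} Let $I_j=\id_{\{U_j^{(N+1)}<U_{j,r_j:N}\}}$ and $\zeta=\sum_ja_j(I_j-\pi_j)$. Given the first $N$ vectors, $\zeta$ has mean $L/\sqrt N$. On the other hand, $I_j$ indicates that $U_j^{(N+1)}$ has rank at most $r_j$ among $N+1$ values, so $\E[I_j\mid\G_1]=\pi_j$. Therefore
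\begin{equation}\label{eq:zeta}
\E[\zeta\mid\G_1]=0,\qquad \E[\zeta^2\mid\G_1]\le B^2,\qquad \E[|\zeta|I_j\mid\G_1]\le B\sqrt{\pi_j}.
\end{equation}
Write $Y_j=Y_j^{1,1}$, and let $\widetilde a_j$ be the average of $h_j'$ over $[U_{j,r_j:N+1},U_{j,r_j+1:N+1}]$. Both are $\G_1$-measurable. The variable $U_{j,r_j:N}$ is the right endpoint of this interval if $I_j=1$, and the left endpoint otherwise. Hence
\[
W_0-W_1=N^{-1/2}\sum_jI_j\widetilde a_jY_j .
\]
For $f\in C^1(\mathbb R)$ with bounded derivative, put $\osc(w,y)=\sup_{|v|\le y}|f'(w+v)-f'(w)|$. Since $\E[\zeta f(W_1)]=0$,
\begin{equation}\label{eq:stein}
\E[Lf(W_0)]=\sqrt N\,\E\big[\zeta\big(f(W_0)-f(W_1)\big)\big]=\sum_j\E\big[\widehat\gamma_jY_jf'(W_1)\big]+R,
\end{equation}
where $\widehat\gamma_j=\widetilde a_j\E[\zeta I_j\mid\G_1]$. By \eqref{eq:move} and \eqref{eq:zeta}, the remainder satisfies
\begin{equation}\label{eq:R}
|R|\le\Lambda\sum_j|a_j|\,\E\big[|\zeta|I_jY_j\osc(W_1,\delta Y^{1,1})\big]
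\le\Lambda B^2\max_j\E\big[Y_j\osc(W_1,\delta Y^{1,1})\big].
\end{equation}

\emph{Step 2: the coefficients.} Let $c_{ij}=\p(U_i\le\pi_i,U_j\le\pi_j)-\pi_i\pi_j$ and $\gamma_j=a_j\sum_ia_ic_{ij}$. Then $\sum_j\gamma_j=1$ and $\sum_j|\gamma_j|\le B^2$.

Among the first $N+1$ labels, let $T_j$ be the set of those with the $r_j$ smallest values in coordinate $j$, and let $T_j'=\{k:U_j^{(k)}\le\pi_j\}$. These two sets are nested, and $|T_j'|$ is binomial with mean $r_j$. So $|T_j\triangle T_j'|$ has $L^2$ norm at most $\sqrt{r_j}$. Moreover, $\E[I_iI_j\mid\G_1]=|T_i\cap T_j|/(N+1)$, while $|T_i'\cap T_j'|$ is binomial with mean $(N+1)(c_{ij}+\pi_i\pi_j)\le r_i$. It follows that
\[
\big\|\E[I_iI_j\mid\G_1]-\pi_i\pi_j-c_{ij}\big\|_2\le2(\sqrt{\pi_i}+\sqrt{\pi_j})/\sqrt N .
\]
By \eqref{eq:beta}, also $\|\widetilde a_j-a_j\|_2\le C|a_j|/\sqrt{N\pi_j}$. Together with \eqref{eq:zeta}, these bounds give
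\begin{equation}\label{eq:gamma}
\sum_j\|\widehat\gamma_j-\gamma_j\|_2\le CAB/\sqrt N\le CB\delta .
\end{equation}
Apply \eqref{eq:stein} and \eqref{eq:gamma} to the linear functions $h_j(u)=a_ju$ and to $f(w)=w$. Then $W_0=L$ and $R=0$, so $\E L^2\le N/(N+2)+CB\delta\le C$. Returning to general $h_j$, we conclude from \eqref{eq:WL} and \eqref{eq:move} that $\|W_k\|_2\le C$ for $k\le2$.

\emph{Step 3: the oscillation.} Take $\eps\ge256\delta$ and $x\in\mathbb R$. Let $H$ equal $1$ on $(-\infty,x]$, equal $0$ on $[x+\eps,\infty)$, and be linear in between. Let $f$ be the bounded solution of
\[
f'(w)-wf(w)=H(w)-\E H(Z),\qquad Z\sim\mathrm N(0,1).
\]
Then $|f|\le2$ and $|f'|\le2$ \citep[Lemma 2.4]{CGS11}. Since $|H'|\le3\phi/\eps$, the equation gives
\[
\osc(w,y)\le2(1+|w|)y+3(y/\eps)e^{y/\eps}\phi(w).
\]
For $y,y'\ge0$ we have $(1+y')ye^{y/256}\le C(e^{y/64}+e^{y'/64})$. Also $\E\phi(W_0)\le\eps+2\K$, because $\phi$ has total variation $2$ and $\E\phi(Z)\le\eps$. H\"older's inequality and Lemma \ref{lem:dec} now yield, for $k=1,2$ and every $j$,
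\begin{equation}\label{eq:osc}
\E\big[(1+Y_j^{k,k})\osc(W_k,\delta Y^{k,k})\big]\le C\delta+C\frac\delta\eps(\eps+2\K)\le C\delta(1+\K/\eps).
\end{equation}

\emph{Step 4: removing the spacing.} Use \eqref{eq:E} with $E=E_j^{1,1,1}$. This event has probability $1/(N+2)$ and is independent of $\G_2$, and $\E[Y_jf'(W_1)]=N\E[\id_Ef'(W_1)]$. By \eqref{eq:move}, both $f'(W_0)$ and $f'(W_1)$ differ from $f'(W_2)$ by at most $\osc(W_2,\delta Y^{2,2})$, which is $\G_2$-measurable. Hence
\begin{equation}\label{eq:space}
\big|\E[Y_jf'(W_1)]-\E f'(W_0)\big|\le2\,\E\osc(W_2,\delta Y^{2,2})+4/N .
\end{equation}

Now combine \eqref{eq:WL} with \eqref{eq:stein}--\eqref{eq:space}, and use $\sum_j\gamma_j=1$, $\sum_j|\gamma_j|\le B^2$ and $1/N\le\delta$. We get
\[
|\E H(W_0)-\E H(Z)|=\big|\E[f'(W_0)-W_0f(W_0)]\big|\le C_1B^2\delta(1+\K/\eps),
\]
where $C_1$ depends only on $\Lambda$. As $x$ is arbitrary, $\K\le\eps+C_1B^2\delta(1+\K/\eps)$. The choice $\eps=\max(2C_1,256)B^2\delta$ gives $\K\le CB^2\delta$.
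\end{proof}

\section{Proofs of the main results}\label{app:proofs}

We rescale the losses so that $\lambda=1$. On an enlarged probability space, write $X_j^{(k)}=q_j(U_j^{(k)})$ with uniform $U_j^{(k)}$. Atoms are split by auxiliary i.i.d.\ uniform variables independent of the data. This preserves independence, stationarity and the mixing coefficients. Let $\F_j$ be the empirical distribution function of $U_j^{(1)},\dots,U_j^{(N)}$.

Given $b\in(0,1)$, put
\[
\bar p_0=b,\qquad \bar p_i=\alpha,\qquad r_j=\lfloor N\bar p_j\rfloor+1,\qquad V_j=U_{j,r_j:N}.
\]
Then $\widehat\VaR_{\bar p_j}(X_j)=q_j(V_j)$. Following \citet{RU02}, consider the convex function
\[
M_j(y)=y+\frac1{N\bar p_j}\sum_{k=1}^N(X_j^{(k)}-y)_+ .
\]
It satisfies $\widehat\ES_{\bar p_j}(X_j)=\min M_j=M_j(q_j(V_j))$ and $\E M_j(q_j(\bar p_j))=\ES_{\bar p_j}(X_j)$. Since $1-\F_j(u)/\bar p_j$ is a subgradient of $M_j$ at $q_j(u)$,
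\begin{equation}\label{eq:sub}
0\le M_j(q_j(u))-\min M_j\le|q_j(V_j)-q_j(u)|\,\big|\F_j(u)/\bar p_j-1\big| .
\end{equation}

\subsection{Proofs in Section \ref{sec:iid}}

We begin with a reduction common to both upper bounds. Let $\eps=\Gamma^3/\sqrt{Np_*}$ for VaR and $\eps=\Gamma^{2+\eta}(N\beta)^{-\eta/2}$ for ES. We may assume $\eps\le c_0$ for a small constant $c_0$ depending on $\Lambda$. Then $Np_*\ge c_0^{-2}$. Put $\theta=\Gamma/\sqrt{Np_*}$ and $A=\sum_j\ell_j/p_j$. By \eqref{eq:B},
\begin{equation}\label{eq:theta}
\Gamma\theta\le\eps,\qquad A\le B/\sqrt{p_*}\le\theta\tau\sqrt N,\qquad \tau/\sqrt N\le\theta\beta .
\end{equation}
Since $\Phi(-\eps^{-1/4})\le C\eps$, monotonicity allows us to consider only $|x|\le\eps^{-1/4}$. Set $b=\beta+x\tau/\sqrt N$, so that $|b-\beta|\le|x|\theta\beta\le\eps^{3/4}\beta$. By \eqref{eq:inv}, we must compare $\p(D_b\le0)$ with $\Phi(x)$.

We shall find $\mu$ and $\bar\tau$ such that
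\begin{gather}
\big|\p(D_b\le0)-\Phi(\sqrt N\mu/\bar\tau)\big|\le C\eps,\label{eq:goal1}\\
|\sqrt N\mu/\tau-x|\le C\eps(1+x^2),\qquad |\bar\tau/\tau-1|\le C\eps(1+|x|),\label{eq:goal2}
\end{gather}
with $Cne^{-cNp_*}$ added in \eqref{eq:goal1} if Assumption \ref{ass:tail} is not made. This suffices. Indeed, \eqref{eq:goal2} gives $|\sqrt N\mu/\bar\tau-x|\le C\eps(1+x^2)\le1$, and hence
\[
|\Phi(\sqrt N\mu/\bar\tau)-\Phi(x)|\le C\eps(1+x^2)e^{-(|x|-1)_+^2/2}\le C\eps .
\]

Let $V$ be any of $V_j$, $U_{j,r_j:N-1}$ and $U_{j,r_j-1:N-1}$. For small $c_0$,
\begin{equation}\label{eq:V}
\p(V\notin J_j)\le2e^{-cNp_j},\qquad \|V-\bar p_j\|_4\le C\sqrt{p_j/N},\qquad \|w_j(V)^\Lambda\|_8\le C .
\end{equation}
The first bound is Chernoff's inequality for binomial variables, and the second follows from \eqref{eq:beta}. For the third, take $s=\lceil8\Lambda\rceil$ and note that $V=U_{j,r:M}$ satisfies
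\[
\E V^{-s}=\prod_{v=1}^s\frac{M+1-v}{r-v}\le Cp_j^{-s},\qquad
\E\Big(\frac V{1-V}\Big)^s=\prod_{v=1}^s\frac{r+v-1}{M+1-r-v}\le Cp_j^s ,
\]
because $Np_j/2\le r\le2Np_j$, $M-r\ge cN$, and $Np_j$ is large.

\begin{proof}[Proof of Theorem \ref{thm:VaR}]
Put $\kappa_j=\ell_j/p_j=|q_j'(p_j)|$, so that $\kappa_0=1$, $A=\sum_j\kappa_j$ and $B=\sum_j\kappa_j\sqrt{p_j}$. Let $\pi_j=r_j/(N+1)$ and $z_j=|\pi_j-p_j|$. Then $|\pi_j-\bar p_j|\le1/N$ and $z_j\le p_j/(2\Lambda)$.

Let $\widetilde q_j$ be the $C^1$ function that equals $q_j$ on $J_j$ and is affine on each side of $J_j$. Its derivative is bounded by $2\kappa_j$, is Lipschitz with constant $\Lambda\kappa_j/p_j$, and has modulus at least $\kappa_j/2$ at $\pi_j$. Hence $h_0=\widetilde q_0$ and $h_i=-\widetilde q_i$ satisfy the hypotheses of Theorem \ref{thm:core} with $4\Lambda$ in place of $\Lambda$. Moreover, $A_h\le2A$ and $B_h\le3B$. Set $\bar\tau=\tau_h$ and $\mu=-\sum_jh_j(\pi_j)$.

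We check \eqref{eq:goal2}. Since $\sum_it_i=t_0$ and $q_0'(\beta)=-1$,
\[
\mu=t_0-q_0(b)+O(A/N)=(b-\beta)+O\big((b-\beta)^2/\beta+A/N\big).
\]
By \eqref{eq:theta}, this gives the first inequality. For the second, the function
\[
(u,v)\mapsto\cov(\id_{\{U_j\le u\}},\id_{\{U_{j'}\le v\}})
\]
is $1$-Lipschitz in each argument and is bounded in modulus by $\sqrt{uv}$. Also $|q_j'(\pi_j)-q_j'(p_j)|\le\Lambda\kappa_jz_j/p_j$. Expanding the two variances as double sums, we find
\[
|\bar\tau^2-\tau^2|\le CA\sum_j\kappa_jz_j+CB\sum_j\frac{\kappa_jz_j}{\sqrt{p_j}}
\le\frac{CB}{\sqrt{p_*}}\Big(|b-\beta|+\frac AN\Big)\le C\theta(1+|x|)\tau^2 .
\]

Theorem \ref{thm:core} now approximates the law of $\sum_jh_j(V_j)$ by $\mathrm N(-\mu,\bar\tau^2/N)$ with error at most $CAB^2/(\tau^3\sqrt N)\le C\Gamma^2\theta=C\eps$. The difference $\Xi=D_b-\sum_jh_j(V_j)$ vanishes if all $V_j\in J_j$. So $\p(\Xi\ne0)\le Cne^{-cNp_*}$, which proves \eqref{eq:goal1} with the additional term.

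Under Assumption \ref{ass:tail}, we have $|q_j-\widetilde q_j|\le3\ell_jw_j^\Lambda$. By \eqref{eq:V} and the Cauchy--Schwarz inequality,
\[
\E|\Xi|\le C\sum_j\ell_je^{-cNp_j/2}\le C\sum_j\ell_j(Np_j)^{-3/2}\le C\theta^2\tau/\sqrt N .
\]
Thus $\p(|\Xi|>\theta\tau/\sqrt N)\le C\theta$. A shift by $\theta\tau/\sqrt N$ changes the normal probability by at most $C\theta$, so \eqref{eq:goal1} holds without the additional term.

For the lower bound, $N\widehat\beta$ is an integer. The standardized estimator therefore lies on a lattice of span $h=1/(\tau\sqrt N)\ge1/(\Gamma\sqrt{N\beta})$. One of the intervals $(-h/2,0)$ and $(0,h/2)$ contains no lattice point. Hence $2\K_N\ge\Phi(h/2)-1/2\ge\min(1,h)/6$.
\end{proof}

For ES we use the following consequence of inequality (2.5) in \citet[Theorem 2.1]{CS07}.

\begin{lemma}\label{lem:CS}
Consider $N$ independent observations. Let $\xi_k$ be a centered function of the $k$th, with $\sum_k\E\xi_k^2=1$. Let $\Delta$ be a function of all observations and $\Delta_k$ a function of all but the $k$th. For $2<s\le3$,
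\[
\sup_z\Big|\p\Big(\sum_k\xi_k+\Delta\le z\Big)-\Phi(z)\Big|
\le6.1\sum_k\E|\xi_k|^s+\|\Delta\|_2+\sum_k\|\xi_k\|_2\|\Delta-\Delta_k\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ES}]
Suppose first that Assumption \ref{ass:tail} holds. Let
\[
\bar\psi=\frac{(S-q_0(b))_+}b-\sum_i\psi_i,\qquad \bar\tau^2=\var(\bar\psi),\qquad \mu=\ES_\beta(S)-\ES_b(S),
\]
and $R_j=M_j(q_j(\bar p_j))-\min M_j$. Then
\begin{equation}\label{eq:Db}
D_b=-\mu+\frac1N\sum_k\big(\bar\psi^{(k)}-\E\bar\psi\big)-R_0+\sum_iR_i .
\end{equation}
We repeatedly use the inequality
\begin{equation}\label{eq:plus}
\big|(X_j-q_j(u))_+-(X_j-q_j(v))_+\big|\le|q_j(u)-q_j(v)|\,\id_{\{U_j\le\max(u,v)\}} .
\end{equation}

\emph{Centering and variance.} We have $\mu=\int_\beta^bu^{-2}\E(S-q_0(u))_+\,du$, and the integrand equals $\lambda=1$ at $u=\beta$. By \eqref{eq:plus} and Assumption \ref{ass:loc}, it differs from $1$ by at most $C(1+\ell_0/\beta)|b-\beta|/\beta$. As $\ell_0/\beta\le B/\sqrt\beta\le\Gamma$, this is at most $C\Gamma\theta|x|$. The first part of \eqref{eq:goal2} follows.

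For $2\le s\le2+\eta$, H\"older's inequality gives $\|\psi_j\|_s\le\ell_jp_j^{1/s-1}$. Using $\beta\le\alpha$ and \eqref{eq:plus}, we obtain
\[
\|\psi\|_s\le B\beta^{1/s-1/2},\qquad
\|\bar\psi-\psi\|_s\le C\ell_0\beta^{1/s-1}\frac{|b-\beta|}\beta\le CB\beta^{1/s-1/2}|x|\theta .
\]
The case $s=2$ gives the second part of \eqref{eq:goal2}. The case $s=2+\eta$ shows that $\xi_k=(\bar\psi^{(k)}-\E\bar\psi)/(\bar\tau\sqrt N)$ satisfies $\sum_k\E|\xi_k|^{2+\eta}\le C\eps$.

\emph{Remainders.} Let $V$ be as in \eqref{eq:V}. Use Assumption \ref{ass:loc} on $\{V\in J_j\}$, and Assumption \ref{ass:tail} with H\"older's inequality on its complement. This gives
\begin{equation}\label{eq:qV}
\|q_j(V)-q_j(\bar p_j)\|_4\le C\ell_j/\sqrt{Np_j}.
\end{equation}
Since $\|\F_j(\bar p_j)/\bar p_j-1\|_4\le C/\sqrt{Np_j}$, inequality \eqref{eq:sub} yields $\|R_j\|_2\le C\ell_j/(Np_j)$.

Define $M_{j,k}$ by deleting the $k$th summand from $M_j$, and let $R_{j,k}=M_{j,k}(q_j(\bar p_j))-\min M_{j,k}$. Let $V'\le V''$ be the order statistics of ranks $r_j-1$ and $r_j$ among the $U_j^{(l)}$ with $l\ne k$. The function $M_{j,k}$ is minimized at $q_j(V'')$, and $V'\le V_j\le V''$. So both $M_j$ and $M_{j,k}$ have a minimizer in $[q_j(V''),q_j(V')]$. The deleted summand is monotone in $y$, and \eqref{eq:plus} gives
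\[
|R_j-R_{j,k}|\le\frac1{N\bar p_j}\sum_{V\in\{V',V''\}}|q_j(V)-q_j(\bar p_j)|\,\id_{\{U_j^{(k)}\le\max(V,\bar p_j)\}} .
\]
Here $V$ is independent of $U_j^{(k)}$. By \eqref{eq:V} and \eqref{eq:qV}, each summand has second moment at most
\[
\|q_j(V)-q_j(\bar p_j)\|_4^2\,(\bar p_j+\|V\|_2)\le C\ell_j^2/N .
\]
Hence $\|R_j-R_{j,k}\|_2\le C\ell_j/(N^{3/2}p_j)$.

Take $\Delta=\sqrt N(\sum_iR_i-R_0)/\bar\tau$, and define $\Delta_k$ in the same way from the $R_{j,k}$. By the triangle inequality and \eqref{eq:theta},
\[
\|\Delta\|_2+\sum_k\|\xi_k\|_2\|\Delta-\Delta_k\|_2\le\frac{CA}{\tau\sqrt N}\le C\theta .
\]
Lemma \ref{lem:CS} and \eqref{eq:Db} now give \eqref{eq:goal1}.

\emph{Dropping Assumption \ref{ass:tail}.} The argument above treats $X_0,\dots,X_n$ as separate coordinates, linked only by $\ES_\beta(X_0)=\sum_i\ES_\alpha(X_i)$. Replace each $q_j(u)$ by $q_j(\min(u,\max J_j))$. This changes none of $t_j$, $\psi$, $\bar\psi$ and $\mu$. The new functions satisfy Assumption \ref{ass:tail}. Indeed, their distance from $t_j$ is at most $\ell_j(p_j/u)^{1/(2+\eta)}$ for $u<p_j$ by the moment bound, and at most $\ell_j$ for $u\ge p_j$ by Assumption \ref{ass:loc}. Finally, $D_b$ is unchanged when all $V_j\in J_j$, which fails with probability at most $Cne^{-cN\beta}$.

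For the lower bound, $\widehat\beta\ge0$ implies $\K_N\ge\Phi(-\sqrt N\beta/\tau)$, and $\tau\ge\sqrt\beta/\Gamma$ by \eqref{eq:B}.
\end{proof}

\subsection{Proof in Section \ref{sec:dep}}

We need the following special case of the central limit theorem for strongly mixing triangular arrays of \citet{Rio97}; see also \citet[Section 4.4]{Rio17}.

\begin{lemma}\label{lem:Rio}
For each $N$, let $(\xi_{N,k})_{k\ge1}$ be centered and strictly stationary, with mixing coefficients at most $a(m)$. Suppose that either $\sup_N\|\xi_{N,1}\|_\infty<\infty$ and $\sum_ma(m)<\infty$, or $\sup_N\|\xi_{N,1}\|_{2+\eta}<\infty$ and $\sum_ma(m)^{\eta/(2+\eta)}<\infty$. If $v_N=\var(\sum_{k\le N}\xi_{N,k})$ satisfies $\liminf v_N/N>0$, then $v_N^{-1/2}\sum_{k\le N}\xi_{N,k}$ converges in law to $\mathrm N(0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Constants and $o(\cdot)$ terms below are uniform in $j$. We have $\sum_j\ell_j\le B\le\Lambda$. So $\psi$ is uniformly bounded in $L^\infty$ for VaR and in $L^{2+\eta}$ for ES. By the covariance inequalities for mixing sequences, the covariances of $(\psi^{(k)})$ are dominated by a fixed summable sequence. Thus $\tau_\infty\le C$ and $N^{-1}\var(\sum_{k\le N}\psi^{(k)})-\tau_\infty^2\to0$.

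Fix $x$ and let $b=\beta+x\tau_\infty/\sqrt N$. By \eqref{eq:inv} and Lemma \ref{lem:Rio}, it suffices to prove
\begin{equation}\label{eq:lin}
D_b=-(b-\beta)+\frac1N\sum_k\big(\psi^{(k)}-\E\psi\big)+o_\p(N^{-1/2}).
\end{equation}

With $a(0)=1$, we have
\begin{equation}\label{eq:varF}
N\var\big(\F_j(u)-\F_j(v)\big)\le2\sum_{m\ge0}\min\big(|u-v|,a(m)\big).
\end{equation}
The right side is bounded and tends to $0$ with $|u-v|$. Put $Z_j=\sqrt N(V_j-\bar p_j)$ and $Z_j'=\sqrt N(p_j-\F_j(p_j))$. Then $\|Z_j'\|_2\le C$. Since $\{V_j\le u\}=\{\F_j(u)>\bar p_j\}$, Chebyshev's inequality gives $\p(|Z_j|>z)\le C/z^2$. In particular, $E_j=\{V_j\in J_j\}$ satisfies $\p(E_j^c)\le C/N$.

For fixed $z$, \eqref{eq:varF} also shows that $\{Z_j\le z\}=\{Z_j'<z+\xi_j(z)\}$ for a variable $\xi_j(z)$ with $\|\xi_j(z)\|_2\to0$. As in \citet{G71}, applying this on a finite grid of values of $z$ gives $Z_j-Z_j'\to0$ in probability, uniformly in $j$. Both variables are bounded in $L^{3/2}$, so $\max_j\E|Z_j-Z_j'|\to0$.

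Define
\[
R_j=q_j(V_j)-t_j-q_j'(p_j)\big(\bar p_j-p_j+Z_j'/\sqrt N\big)\quad\text{(VaR)},\qquad
R_j=M_j(t_j)-\min M_j\quad\text{(ES)}.
\]
By Assumption \ref{ass:mix}(b) and \eqref{eq:sub}, on $E_j$ the quantity $\sqrt N|R_j|/\ell_j$ is at most
\[
C|Z_j-Z_j'|+(|Z_j|+C)\,\omega(|V_j-p_j|)\quad\text{(VaR)},\qquad
C(|Z_j'|+1)\,\omega(|V_j-p_j|)\quad\text{(ES)}.
\]
Uniform integrability gives $\E[|R_j|\id_{E_j}]=o(\ell_j/\sqrt N)$.

If $n$ is bounded, all the events $E_j$ occur with probability tending to one. Otherwise, note that at least $N\bar p_j$ observations are at least $q_j(V_j)$, and at least $N(1-\bar p_j)$ are at most $q_j(V_j)$. Hence
\[
|q_j(V_j)-t_j|^{2+\eta}\le\frac CN\sum_k|X_j^{(k)}-t_j|^{2+\eta}.
\]
Assumption \ref{ass:mix}(c) then gives $\|R_j\|_{2+\eta}\le C\ell_j$, and so
\[
\E[|R_j|\id_{E_j^c}]\le C\ell_jN^{-(1+\eta)/(2+\eta)}=o(\ell_j/\sqrt N).
\]
In either case, $\sum_j|R_j|=o_\p(N^{-1/2})$.

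For VaR, this is \eqref{eq:lin}, because $t_0=\sum_it_i$ and $q_0'(\beta)=-1$. For ES, let $\Psi_j=N^{-1}\sum_k\psi_j^{(k)}$. Then $M_i(t_i)=t_i+\Psi_i$. Since $\Psi_0=\beta+o_\p(1)$,
\[
M_0(t_0)=t_0+\frac\beta b\Psi_0=t_0+\Psi_0-(b-\beta)+o_\p(N^{-1/2}).
\]
The identity $t_0+\E\psi_0=\sum_i(t_i+\E\psi_i)$ now gives \eqref{eq:lin}.
\end{proof}

\subsection{Proof in Section \ref{sec:ell}}

\begin{proof}[Proof of Proposition \ref{prop:ell}]
Let $f$ be the density of $Y$ and write $k=k_\Sigma$. In both parts we have $\beta\le\alpha\le1/2$. It suffices to bound $\Lambda$ and $\Gamma$.

The function $u(1-u)|f'(y_u)|/f(y_u)^2$ is continuous on $(0,1)$ and has finite limits at both ends. So it is bounded by some $K$, which is the condition of \citet{CR78}. Equivalently, $\log|q_j'(u)|$ is $K$-Lipschitz in $\log(u/(1-u))$. It follows that $|q_j''(u)|\le C|q_j'(p_j)|/p_j$ for $|u-p_j|\le p_j/2$. It also follows that $|q_j'|\le(2w_j(u))^K|q_j'(p_j)|$ between $u$ and $p_j$. Since $|u-p_j|\le p_jw_j(u)$ and $w_j\ge2$,
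\[
|q_j(u)-t_j|\le p_j|q_j'(p_j)|\,w_j(u)^{2K+1}.
\]
Thus Assumptions \ref{ass:loc} and \ref{ass:tail} hold for VaR, with $\Lambda$ depending only on $\nu$. They also hold for ES whenever $\ell_j\ge p_j|q_j'(p_j)|$.

(i) Put $y=y_\alpha\ge1$ and $z=ky$. Then
\[
\psi=\id_{\{S>t_0\}}-\sum_i\kappa_i\id_{\{X_i>t_i\}},\qquad \kappa_i>0,\qquad \kappa:=\sum_i\kappa_i=\frac{zf(z)}{yf(y)} .
\]
The derivative of $-\log(vf(v))$ with respect to $\log v$ is $\nu(v^2-1)/(\nu+v^2)$, or $v^2-1$ if $\nu=\infty$. It is nonnegative and increasing on $[1,\infty)$, so $\kappa\le k_0f(k_0)/f(1)<1$. Next,
\[
\cov(\psi,\id_{\{S>t_0\}})\ge\beta(1-\beta)-\kappa\beta(1-\alpha)\ge(1-\kappa)\beta(1-\beta),
\]
which gives $\tau\ge c\sqrt\beta$.

Finally, $\kappa^2\alpha/\beta=\chi(z)/\chi(y)$, where $\chi(v)=v^2f(v)^2/\p(Y>v)$. On $[1,\infty)$, the function $\chi$ is within constant factors of $v^{-\nu}$, or of $v^3e^{-v^2/2}$ if $\nu=\infty$. So this ratio is bounded. Hence $B=\sqrt\beta+\kappa\sqrt\alpha\le C\sqrt\beta$ and $\Gamma\le C$.

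(ii) Rescale so that $\sigma_0=1$, and let $m(p)=p/f(y_p)$. As $p\to0$, the standard tail expansions give positive constants $c_1,c_2,c_3,c'$ such that
\[
\E(Y-y_p)_+^s\sim c_s\,p\,m(p)^s\quad(s=1,2,3),\qquad \ES_p(Y)\sim c'y_p .
\]
Moreover, $m(p)\sim y_p/\nu$ if $\nu<\infty$, and $m(p)\sim1/y_p$ if $\nu=\infty$. We may therefore take $\eta=1$ and $\ell_j=C_0\sigma_jm(p_j)$ with a constant $C_0\ge1$.

Let $v(p)$ be the standard deviation of $(Y-y_p)_+/p$, so that $v(p)\sim\sqrt{c_2}\,m(p)/\sqrt p$. Put $\varrho=kv(\alpha)/v(\beta)$. For small $\alpha$,
\[
\lambda\tau\ge(1-\varrho)v(\beta),\qquad \lambda B\le C(1+\varrho)v(\beta),\qquad v(\beta)\le C\lambda\sqrt\beta .
\]
So it remains to keep $\varrho$ away from $1$. As $\alpha\to0$, the equation $\ES_\beta(Y)=k\,\ES_\alpha(Y)$ gives $y_\beta/(ky_\alpha)\to1$, uniformly in $k\ge k_0$. If $\nu<\infty$, then $\varrho=(1+o(1))k^{-\nu/2}$. If $\nu=\infty$, then
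\[
\varrho=(1+o(1))k^2\sqrt{\beta/\alpha}\le2k^2e^{-(y_\beta^2-y_\alpha^2)/4}\to0
\]
uniformly in $k\ge k_0$. In both cases $\varrho\le1-c$ for $\alpha\le\alpha_0$, and $\Gamma\le C$.
\end{proof}

\end{document}
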